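\documentclass{article}

\usepackage{amsmath, amsfonts, amssymb}
\usepackage{enumitem}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}

\title{\textbf{Consistency of Kernel Goodness-of-Fit Statistics via Symmetry: A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This note gives a short proof of the main theorem of Al-Labadi, Alzaatreh, Yu and Bao (2026). The theorem concerns the log-likelihood ratio of a leave-one-out kernel density estimator to a fitted parametric model. Divided by the sample size, this ratio tends to zero if the model is correct and to a positive Kullback--Leibler divergence otherwise. The original argument rests on a covariance bound attributed to the Efron--Stein inequality. We show that no control of dependence is needed: by symmetry, the mean absolute error of the average is at most that of a single term. The proof keeps the original conditions, treats both hypotheses at once, and gives convergence in mean.
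\end{abstract}

\noindent\textbf{Keywords:} Exchangeability; Goodness-of-fit test; Kernel density estimation; Kullback--Leibler divergence.

\section{Introduction}

One way to check a parametric model is to ask whether a nonparametric density estimate predicts the data better than the model does. Kernel density estimation (KDE) has long been used in model checking. For example, Bowman and Foster (1993) built tests of multivariate normality from the integrated squared error and the entropy of a kernel estimate.

The average of the logarithm of a KDE over the sample has also been studied for its own sake. Ahmad and Lin (1976) proposed it as an entropy estimator and examined its consistency in mean. Hall (1987) analyzed the leave-one-out version in connection with likelihood cross-validation and showed how strongly it depends on the tails of the kernel and of the density. Mazo and Portier (2018) measured the quality of a model by letting it compete, within a likelihood, against a modified leave-one-out estimator.

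Let $\X_1,\ldots,\X_n$ be independent random vectors in $\mathbb{R}^d$ with common density $f$, and let $\{f_0(\cdot;\theta):\theta\in\Theta\}$, $\Theta\subset\mathbb{R}^p$, be a family of densities. Identifying densities that agree almost everywhere, the hypotheses are
$$
H_0: f=f_0(\cdot;\theta_0)\ \text{ for some }\theta_0\in\Theta,
\qquad
H_1: f\neq f_0(\cdot;\theta)\ \text{ for all }\theta\in\Theta .
$$
Al-Labadi et al.\ (2026) reject $H_0$ for large values of
\begin{equation}
T_n=\prod_{i=1}^n\frac{\hat f_{-i}(\X_i)}{f_0(\X_i;\hat\theta)}, \label{TS}
\end{equation}
where $\hat f_{-i}$ is the KDE computed without $\X_i$ and $\hat\theta$ is the maximum likelihood estimator. Their Theorem~1 identifies the limit in probability of $n^{-1}\log T_n$. Their argument, the only one we know for this theorem, has two parts. One finds the limit of a single summand of $\log T_n$ and of its expectation. The other shows that the average concentrates around that expectation, by Chebyshev's inequality and an $O(1/n)$ bound on the covariance of two summands. For this bound they appeal to the inequality of Efron and Stein (1981).

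The proof below follows their first part and removes the second. We compare each summand with its own random limit rather than with its expectation. These limits are independent, and the errors all have the same distribution, so the triangle inequality and the ordinary law of large numbers finish the proof.

This averaging device is not new. The closest use of it that we know is by Lafaye de Micheaux and Ouimet (2018, Proposition~2.1), for averages of a fixed function of observations translated by a consistent estimator. Devroye and Gy\"orfi (2021, proof of Theorem~2) make a similar reduction to one term for part of the nearest-neighbor entropy estimator. Our contribution is to observe that the device proves the theorem on $T_n$ in full. No result from these papers, or from Al-Labadi et al.\ (2026), is used in the proof.

Section~2 describes the estimators. Section~3 states the conditions and proves the theorem. Section~4 compares the two arguments.

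\section{Leave-One-Out Kernel Density Estimation}\label{KDE}

Let $K$ be a kernel on $\mathbb{R}^d$ and let $H=H_n$ be a positive definite bandwidth matrix with determinant $|H|$. For $n\ge2$, put
$$
\hat f_{-i}(\x)=\frac1{n-1}\sum_{j\neq i}k_n(\x,\X_j),
\qquad
k_n(\x,\mathbf{y})=|H|^{-1/2}K\bigl(H^{-1/2}(\x-\mathbf{y})\bigr).
$$
When $d=1$ and $H=h^2$, boundary correction by reflection adds to $k_n(x,y)$ the term $h^{-1}K((x+y-2a)/h)$ for a left endpoint $a$, and the term $h^{-1}K((2b-x-y)/h)$ for a right endpoint $b$. The form of $k_n$ plays no role in the proof, so these versions are covered too.

As in the proof of Al-Labadi et al.\ (2026), the bandwidth is nonrandom and $\hat\theta$ does not depend on the order of the observations. They use the first convention when they take $\hat f_{-i}$ to be independent of $\X_i$. They use the second tacitly when they center the average at the expectation of its first term. Data-driven bandwidths are discussed in Remark~\ref{rem:bandwidth}.

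\section{Test Statistic and Asymptotic Results}

Write $\xrightarrow{p}$ for convergence in probability, and $\KL(f\|g)=\int f\log(f/g)$ for the Kullback--Leibler divergence between two densities. We use Gibbs' inequality: $\KL(f\|g)\ge0$, with equality if and only if $f=g$ almost everywhere (Cover and Thomas, 2006). We also use the law of large numbers in the form that averages of i.i.d.\ integrable random variables converge in $L^1$ to their mean (Stroock, 2011).

The conditions are those of Al-Labadi et al.\ (2026), with their numbering. Let $S$ denote the support of $f$.
\begin{itemize}[leftmargin=3em]
\item[(C1)] On $S$, the density $f$ is continuous and positive, and $\E|\log f(\X_1)|<\infty$.

\item[(C2)] For every $\theta\in\Theta$, the density $f_0(\cdot;\theta)$ is continuous and positive on $S$, and $\E|\log f_0(\X_1;\theta)|<\infty$. The map $\theta\mapsto\log f_0(\x;\theta)$ is continuous, uniformly for $\x$ in any compact subset of $S$.

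\item[(C3)] $K$ is a bounded probability density, $|H|\to0$, and $n|H|^{1/2}\to\infty$. For every $\x$ and all indices $i_n\le n$, we have $\hat f_{-i_n}(\x)\xrightarrow{p}f(\x)$. Also, $\sup_n\E|\log\hat f_{-1}(\X_1)|<\infty$.

\item[(C4)] Both $\sup_n\E[(\log\hat f_{-1}(\X_1))^2]$ and $\sup_n\E[(\log f_0(\X_1;\hat\theta))^2]$ are finite.

\item[(C5)] $\hat\theta\xrightarrow{p}\theta^*$, where $\theta^*$ minimizes $\KL(f\|f_0(\cdot;\theta))$ over $\Theta$.
\end{itemize}

Parts (i) and (ii) below are their Theorem~1. The convergence in mean is a slight strengthening.

\begin{theorem}\label{main}
Assume \textnormal{(C1)--(C5)}, and let $D=\KL(f\|f_0(\cdot;\theta^*))$. Then the statistic \eqref{TS} satisfies $\E|n^{-1}\log T_n-D|\to0$. Moreover:
\begin{itemize}[leftmargin=2em]
\item[(i)] If $H_0$ holds, then $n^{-1}\log T_n\xrightarrow{p}0$.
\item[(ii)] If $H_1$ holds, then
$$
\frac1n\log T_n\xrightarrow{p}\E\left[\log\frac{f(\X_1)}{f_0(\X_1;\theta^*)}\right]=D>0 .
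$$
\end{itemize}
\end{theorem}

\begin{proof}
Set
$$
Z_{n,i}=\log\frac{\hat f_{-i}(\X_i)}{f_0(\X_i;\hat\theta)},
\qquad
W_i=\log\frac{f(\X_i)}{f_0(\X_i;\theta^*)},
$$
so that $\log T_n=\sum_{i=1}^n Z_{n,i}$. By (C1) and (C2), the $W_i$ are i.i.d.\ and integrable, with mean $D$. By (C4), $M=\sup_n\E Z_{n,1}^2$ is finite.

\medskip
\noindent\textbf{Step 1: One term.}
Fix $\varepsilon>0$. Since $\hat f_{-1}$ is independent of $\X_1$, (C3) and dominated convergence give
\begin{equation}
P\bigl(|\hat f_{-1}(\X_1)-f(\X_1)|>\varepsilon\bigr)
=\int P\bigl(|\hat f_{-1}(\x)-f(\x)|>\varepsilon\bigr)f(\x)\,d\x\to0. \label{point}
\end{equation}
By \eqref{point} and (C5), every subsequence has a further subsequence along which $\hat f_{-1}(\X_1)\to f(\X_1)>0$ and $\hat\theta\to\theta^*$ almost surely. Along it, $Z_{n,1}\to W_1$ almost surely, by the continuity in $\theta$ in (C2). Hence $Z_{n,1}\xrightarrow{p}W_1$. With $A_n=\{|Z_{n,1}-W_1|>\varepsilon\}$, the Cauchy--Schwarz inequality gives
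$$
\E|Z_{n,1}-W_1|\le\varepsilon+\sqrt{M\,P(A_n)}+\E\bigl[|W_1|\,\mathbb{I}(A_n)\bigr].
$$
The last two terms tend to zero, because $P(A_n)\to0$ and $W_1$ is integrable. As $\varepsilon$ is arbitrary, $\E|Z_{n,1}-W_1|\to0$.

\medskip
\noindent\textbf{Step 2: The average.}
Exchanging $\X_1$ and $\X_i$ preserves the law of the sample and turns $Z_{n,1}-W_1$ into $Z_{n,i}-W_i$. Thus $\E|Z_{n,i}-W_i|$ does not depend on $i$, and the triangle inequality yields
\begin{equation}
\E\left|\frac1n\log T_n-D\right|
\le\E|Z_{n,1}-W_1|+\E\left|\frac1n\sum_{i=1}^nW_i-D\right|. \label{key}
\end{equation}
The right side tends to zero by Step~1 and the law of large numbers. In particular, $n^{-1}\log T_n\xrightarrow{p}D$.

Finally, apply Gibbs' inequality. Under $H_0$, the minimality of $\theta^*$ gives $0\le D\le\KL(f\|f_0(\cdot;\theta_0))=0$. Under $H_1$, we have $f\ne f_0(\cdot;\theta^*)$, so $D>0$.
\end{proof}

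\begin{remark}[Conditions used]
The proof does not use continuity in $\x$, the uniformity in \textnormal{(C2)}, or any part of \textnormal{(C3)} other than consistency of $\hat f_{-1}(\x)$ at almost every $\x\in S$. It also does not need $\theta^*=\theta_0$ under $H_0$.
\end{remark}

\begin{remark}[Data-driven bandwidths]\label{rem:bandwidth}
The independence of $\hat f_{-1}$ and $\X_1$ serves only to obtain the limit in \eqref{point}. That limit also holds for the Gaussian product kernel with random bandwidths $\hat h_j$ such that $\hat h_j/h_j\xrightarrow{p}1$, where $h_j=a_jn^{-1/(d+4)}$ and $a_j>0$ for $j=1,\ldots,d$. This includes the usual rules of thumb whenever their scale estimates converge to positive constants.

To see this, let $g_c$ be the estimator that omits $\X_1$ and uses the nonrandom bandwidths $ch_j$, where $c>0$. At each Lebesgue point $\x$ of $f$, the mean of $g_c(\x)$ tends to $f(\x)$ and its variance is $O(1/(nh_1\cdots h_d))$. Hence $g_c(\X_1)\xrightarrow{p}f(\X_1)$, as in \eqref{point}. For $c>1$, with probability tending to one, all the ratios $\hat h_j/h_j$ lie in $[1/c,c]$. On that event, since the Gaussian density decreases away from zero,
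$$
c^{-2d}g_{1/c}(\X_1)\le\hat f_{-1}(\X_1)\le c^{2d}g_c(\X_1).
$$
Letting $c\downarrow1$ proves the claim. If the $\hat h_j$ are symmetric functions of the sample, Step~2 is unchanged. Theorem~\ref{main} then holds for this estimator under \textnormal{(C1), (C2), (C4)} and \textnormal{(C5)}.
\end{remark}

\section{Discussion and Conclusion}

Step~1 is essentially the single-term argument of Al-Labadi et al.\ (2026). They draw from it the conclusion $\E Z_{n,1}\to\E W_1$, although it gives $\E|Z_{n,1}-W_1|\to0$. With the stronger conclusion, inequality \eqref{key} replaces the Efron--Stein inequality, the covariance bound, the variance expansion and Chebyshev's inequality.

The part removed is the delicate one. The bound $|\mathrm{Cov}(Z_{n,i},Z_{n,j})|\le C/n$ is supported in their paper by a stability argument given in words. Carrying it out would require a quantitative estimate of how the summands change when one observation is replaced. A bounded kernel does not immediately give such an estimate, since the logarithm is not Lipschitz near zero, and (C5) supplies no rate for $\hat\theta$. The covariance bound is not part of the theorem, and we neither use nor prove it. The proof above is valid whatever the dependence among the errors $Z_{n,i}-W_i$.

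Like the original theorem, the result describes only the first-order limit of $\log T_n$. The null distribution of the statistic and the accuracy of its bootstrap calibration are separate questions, for which the dependence among the summands would have to be studied.

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}}

\item Ahmad, I. A. and Lin, P. E. (1976). A nonparametric estimation of the entropy for absolutely continuous distributions. \textit{IEEE Transactions on Information Theory}, 22, 372--375.

\item Al-Labadi, L., Alzaatreh, A., Yu, R. and Bao, K. (2026). Goodness-of-fit tests via kernel density estimation: univariate and multivariate approaches. arXiv:2610.22541.

\item Bowman, A. W. and Foster, P. J. (1993). Adaptive smoothing and density-based tests of multivariate normality. \textit{Journal of the American Statistical Association}, 88, 529--537.

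\item Cover, T. M. and Thomas, J. A. (2006). \textit{Elements of Information Theory}, 2nd ed. Wiley.

\item Devroye, L. and Gy\"orfi, L. (2021). On the consistency of the Kozachenko--Leonenko entropy estimate. arXiv:2102.12952.

\item Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \textit{Annals of Statistics}, 9, 586--596.

\item Hall, P. (1987). On Kullback--Leibler loss and density estimation. \textit{Annals of Statistics}, 15, 1491--1519.

\item Lafaye de Micheaux, P. and Ouimet, F. (2018). A uniform $L^1$ law of large numbers for functions of i.i.d.\ random variables that are translated by a consistent estimator. arXiv:1805.08813.

\item Mazo, G. and Portier, F. (2018). Parametric versus nonparametric: the fitness coefficient. arXiv:1806.05830.

\item Stroock, D. W. (2011). \textit{Probability Theory: An Analytic View}, 2nd ed. Cambridge University Press.

\end{list}

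\end{document}
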